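# The Continuum Limit of Coco-S: Side Payments Make Multi-Player Differential Games Hyperbolic

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Coco-S value of Chen et al. on finite-horizon grid games whose cells and periods shrink to zero. The formal limit is a coupled system of $n$ Hamilton–Jacobi equations, of the kind that is generically ill-posed for Nash equilibria. We show that, once the total payoff is split off, the Coco-S system is symmetric hyperbolic wherever the coalitional Hamiltonians are smooth, for any number of players and in any dimension. We deduce short-time existence and uniqueness, and prove that the grid values converge at first order for as long as the solution stays regular. This property singles out the Harsanyi–Shapley value: on games with linear effects and quadratic costs, every other standard extension of the two-player Coco value yields an equation that can fail to have a smooth solution on any horizon. Finally, we solve a three-player voting game in which regularity fails. Two grid versions with identical drifts and rewards have the same HS-S limit but different Coco-S limits.

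## 1 Introduction

Many multi-agent problems take place in continuous space and time, and become stochastic games only after a modeler chooses a grid. When the resulting values are used to set side payments, that choice has financial consequences. One would like the payments to settle down as the grid is refined, and to depend only on the underlying continuous problem.

This paper asks whether Coco-S has such a limit. Chen et al. [2023] define Coco-S by applying the normal-form Harsanyi–Shapley (HS) value at every state, with the players' own Coco-S values as continuations, and they evaluate it on grid games. Their other value, HS-S, solves one zero-sum stochastic game per coalition and combines the results at the end.

Existing theory covers HS-S, and also Coco-S with two players. Both reduce to uncoupled monotone schemes for scalar equations, the setting of Barles and Souganidis [1991]. With three or more players, Coco-S recombines the coalitional values in every period, and its update is not monotone. The limit is a coupled system, and the precedent for such systems is discouraging: in more than one dimension, the system for feedback Nash equilibria is generically ill-posed [Bressan and Shen, 2004b; Bressan, 2011].

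We approach the question through the geometry of the Shapley weights. On the space of budget-balanced transfers, a coalition's threat power changes the allocation in the same direction in which that coalition measures payoffs. This makes the linearized equation symmetric, so energy estimates can replace the missing comparison principle.

### 1.1 Contributions

1. **Hyperbolicity of Coco-S.** The limit system splits into the cooperative Hamilton–Jacobi equation and a symmetric hyperbolic system for the division of the total. Regular data have a unique smooth solution for a short time (Theorem 3.3).

2. **Axiomatic characterization.** On games with linear effects and quadratic costs, every standard two-player sharing rule has exactly one $n$-player extension whose equation is always solvable for a short time. For the Coco value, that extension is HS (Theorem 3.5). No axiom about threats is imposed on the extension.

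3. **Convergence of values and side payments.** Grid Coco-S values converge at rate $O(h)$ on any time interval on which the solution is smooth and grid-regular (Theorem 4.1). For finite action sets, this applies near any given point for almost every reward table (Corollary 4.3).

4. **A game with two limits.** Regularity cannot be dropped. In a majority-voting game, replacing "stay" by a fair coin step at certain action profiles changes two players' limiting Coco-S values from the ratio $7:7$ to $4:10$. The HS-S limit does not change (Theorem 5.1).

### 1.2 Related Work

**From the HS value to Coco-S.** Kohlberg and Neyman [2021] axiomatize the HS value, which for two players is the Coco value of Kalai and Kalai [2013]. Sodomka et al. [2013] apply Coco state by state, and Coco-S is the $n$-player version. Kohlberg and Neyman [2015] and Petrosjan and Zaccour [2003] instead aggregate coalition values computed over the whole horizon. Our Lemma 3.1 is a form of the least-squares description of the Shapley value [Charnes et al., 1988]. It refines the orthogonality identity that Chen et al. use to study the Jacobian of their operator.

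**Hamilton–Jacobi systems for differential games.** Bressan and Shen [2004a] construct Nash feedbacks in one dimension under the assumption of strict hyperbolicity. The closest precedent is Bressan and Shen [2004b], who propose cooperation as a remedy for ill-posedness. They show that a Pareto-optimal selection for *two* players gives a *weakly* hyperbolic system, and Zwierzchowska [2015] extends this to duopoly models. Weak hyperbolicity means only that the characteristic speeds are real, which does not by itself give solvability. We treat any number of players and obtain existence, uniqueness and convergence.

**Numerical analysis of hyperbolic systems.** Our convergence proof combines the energy method for positive schemes [Friedrichs, 1954] with the high-order expansion of Strang [1964]. The nonexistence proof adapts Hadamard's classical reflection argument for the Laplace equation. The voting example was suggested by undercompressive shocks, which are known to depend on the regularization [Isaacson et al., 1990].

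**Organization.** Section 2 defines the grid games and their formal limit. Section 3 gives hyperbolicity and the characterization, Section 4 gives convergence, and Section 5 presents the voting game. The appendices contain the longer proofs.

## 2 Problem Setting and Preliminaries

### 2.1 Normal-Form Games and the HS Value

Let $N=\{1,\dots,n\}$. For $I\subseteq N$, let $s_I\in\mathbb R^n$ equal $+1$ on $I$ and $-1$ elsewhere, so that $s_N=\mathbf 1$. Except in Section 3.3, action sets are finite, or compact metric with all data continuous in the actions.

For a scalar payoff $w$, let $\operatorname{maxmin}_I(w)$ be the mixed value when $I$ maximizes and its complement minimizes. For $I=N$ this is $\max w$. A game $u:\mathbf A\to\mathbb R^n$ has threat powers $\delta_I=\operatorname{maxmin}_I(s_I\cdot u)$ and HS value

$$\mathrm{HS}_i(u)=\sum_{I\ni i}c(|I|)\,\delta_I,\qquad c(k)=\frac{(k-1)!\,(n-k)!}{n!}.\tag{1}$$

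The minimax theorem gives $\delta_{N\setminus I}=-\delta_I$ for nonempty proper $I$.

### 2.2 Grid Games

A *grid game* consists of a finite set of moves $D\subset\mathbb Z^d$, move probabilities $P(x,\mathbf a,v)$, a reward rate $r(x,\mathbf a)\in\mathbb R^n$, and a terminal reward $g(x)\in\mathbb R^n$. Smooth always means $C^\infty$. To avoid boundaries, we take $P$ and $r$ to be $\mathbb Z^d$-periodic in $x$, and $g$ to be smooth with periodic gradient.

Fix a mesh $h$ with $1/h\in\mathbb N$. At position $x\in h\mathbb Z^d$, joint action $\mathbf a$ pays $h\,r(x,\mathbf a)$ and leads to $x+hv$ with probability $P(x,\mathbf a,v)$. There is no discounting. The Coco-S value with $j$ periods remaining is determined by $V_0^h=g$ and

$$V^h_{j+1}(x)=\mathrm{HS}\Big(h\,r(x,\cdot)+\sum_{v\in D}P(x,\cdot,v)\,V_j^h(x+hv)\Big).\tag{2}$$

HS-S instead applies (1) once, to the values of the $j$-period zero-sum games.

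### 2.3 The Formal Limit

Let $f=\sum_v P(\cdot,\cdot,v)\,v$ be the drift and $t=jh$ the remaining time. For $p=(p_1,\dots,p_d)$ with $p_l\in\mathbb R^n$, write $f\cdot p=\sum_l f_lp_l$ and $s_I\cdot p=(s_I\cdot p_l)_l$. Expanding (2) suggests the *Coco-S equation*

$$\partial_tV=F(x,\nabla V),\quad V(0,\cdot)=g,\qquad F(x,p)=\mathrm{HS}\big(r(x,\cdot)+f(x,\cdot)\cdot p\big).\tag{3}$$

It depends on $P$ only through $f$. A *smooth solution* is smooth on $[0,T]\times\mathbb R^d$, with $V-g$ periodic in $x$.

For $\xi\in\mathbb R^d$ and $\eta\in\mathbb R^D$, define the continuous and discrete coalitional Hamiltonians

$$H_I(x,\xi)=\operatorname{maxmin}_I(s_I\cdot r+f\cdot\xi),\qquad K_I(x,\eta)=\operatorname{maxmin}_I\Big(s_I\cdot r+\sum_vP(x,\cdot,v)\eta_v\Big).$$

Thus $H_I(x,\xi)=K_I(x,(v\cdot\xi)_v)$.

**Definition 1 (Regularity).** A function $V$ is *regular* if, for every nonempty $I$, $H_I$ is smooth near all points $(x,\nabla(s_I\cdot V))$. It is *grid-regular* if every $K_I$ is smooth near all points $(x,(v\cdot\nabla(s_I\cdot V))_v)$. The same terms apply to $g$.

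## 3 Strategic Values in the Continuum Limit

### 3.1 The HS Value on Balanced Transfers

Let $\Pi$ be the orthogonal projection onto $E=\{y\in\mathbb R^n:\mathbf 1\cdot y=0\}$, and put $\bar s_I=\Pi s_I$. Sums involving $\mu_I$ run over nonempty proper coalitions.

**Lemma 3.1.** Let $\mu_I=\frac{(k-1)!\,(n-k-1)!}{4\,(n-1)!}$, where $k=|I|$. Then

$$\mathrm{HS}(u)=\frac{\delta_N}{n}\mathbf 1+\sum_I\mu_I\,\delta_I\,\bar s_I,\qquad \sum_I\mu_I\,\bar s_I\bar s_I^{\top}=\Pi.\tag{4}$$

Moreover, $\mathrm{HS}(u+y)=\mathrm{HS}(u)+y$ for constant $y\in\mathbb R^n$.

*Proof.* The $i$th entry of $\bar s_I$ is $2(n-k)/n$ if $i\in I$ and $-2k/n$ otherwise. The corresponding entry of $\mu_I\bar s_I$ is therefore $c(k)/2$ or $-c(n-k)/2$. Pairing each coalition with its complement recovers (1).

The matrix in the second identity commutes with all permutations and annihilates $\mathbf 1$, so it is a multiple of $\Pi$. Since $|\bar s_I|^2=4k(n-k)/n$, each size $k$ contributes $1$ to its trace. The trace is $n-1$, so the multiple is $1$.

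Adding $y$ raises $\delta_I$ by $\bar s_I\cdot y+\frac{2k-n}{n}\mathbf 1\cdot y$. The last claim follows from (4) and $\sum_{|I|=k}\bar s_I=0$. ∎

### 3.2 Coco-S as a Symmetric Hyperbolic System

**Definition 2.** A smooth map $F(x,p)$ is *symmetric modulo the total* if

- $\mathbf 1\cdot F(x,p)=H(x,\mathbf 1\cdot p)$ for a smooth scalar function $H$, and
- each matrix $\Pi\,(\partial F/\partial p_l)\,\Pi$ is symmetric.

**Proposition 3.2.** The map $F$ in (3) is symmetric modulo the total wherever every $H_I$ is smooth near $(x,s_I\cdot p)$.

*Proof.* By (4),

$$F=\tfrac1nH_N(x,\mathbf 1\cdot p)\,\mathbf 1+\sum_I\mu_I\,H_I(x,s_I\cdot p)\,\bar s_I.$$

Hence $\mathbf 1\cdot F=H_N$, and

$$\Pi\,\frac{\partial F}{\partial p_l}\,\Pi=\sum_I\mu_I\,\frac{\partial H_I}{\partial\xi_l}(x,s_I\cdot p)\;\bar s_I\bar s_I^{\top}.\qquad∎$$

The symmetry holds term by term. It requires no convexity and no relation between the strategies of different coalitions.

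**Theorem 3.3 (Local well-posedness).** Let $n\ge2$ and $d\ge1$.

1. If $g$ is regular, then (3) has a regular smooth solution on $[0,T]$ for some $T>0$.
2. A regular smooth solution is the only smooth solution on its time interval.
3. If all $H_I$ are smooth everywhere, then any two smooth solutions with periodic difference satisfy
$$\|V(t)-\tilde V(t)\|_{L^2}\le C\,\|g-\tilde g\|_{H^1}.$$
Here $C$ depends only on the game, on $T$, and on bounds for the first and second space derivatives of both solutions.

The same conclusions hold for any $x$-periodic, everywhere smooth $F$ that is symmetric modulo the total.

The proof is in Appendix A. It solves first for the total $\mathbf 1\cdot V$ and then for $\Pi V$.

### 3.3 Axiomatic Characterization via Solvability

Markov Consistency can be imposed with any normal-form rule $\varphi$ in place of HS. Its continuous-time form is

$$\partial_tV=\varphi\big(r(x,\cdot)+f(x,\cdot)\cdot\nabla V\big),\qquad V(0,\cdot)=g.\tag{5}$$

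We determine which rules make (5) solvable when controls have linear effects and quadratic costs.

In a *lever game*, player $i$ chooses $a_i\in\mathbb R^{m_i}$, where $m_i\ge0$. Each coordinate $\lambda$ is a *lever*, with an owner $o(\lambda)$ and an effect $q^\lambda\in\mathbb R^n$. For a constant $y\in\mathbb R^n$, the payoffs are

$$u_j(\mathbf a)=y_j+\sum_\lambda q_j^\lambda a_\lambda-\tfrac12|a_j|^2.$$

Every coalitional game has a pure saddle point, with value

$$\delta_I=s_I\cdot y+\tfrac12\sum_\lambda (s_I)_{o(\lambda)}\,(s_I\cdot q^\lambda)^2.\tag{6}$$

So Lemma 3.1 and Proposition 3.2 apply. In a *lever differential game*, $r(x,\cdot)$ is a lever game and $f$ is affine in $\mathbf a$, with smooth periodic coefficients. Then $r+f\cdot p$ is again a lever game.

**Definition 3.** A rule $\varphi$ from lever games to $\mathbb R^n$ is *standard* if it is continuous in the coefficients and satisfies:

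- *Efficiency:* $\mathbf 1\cdot\varphi(u)=\max\mathbf 1\cdot u$.
- *Additivity:* values add when two games are played side by side.
- *Null player:* a player with no lever and identically zero payoff receives zero.
- *Relabeling:* $\varphi$ commutes with permutations of the players, and is unchanged by an orthogonal change of a player's action coordinates.

**Lemma 3.4.** For $n\ge3$, the standard rules are exactly $\varphi(u)=y+\sum_\lambda\psi^{o(\lambda)}(q^\lambda)$, where, for some $(\alpha,\beta,\theta)\in\mathbb R^3$,

$$\psi^i_j(q)=q_j\Big(\alpha q_i+\beta q_j+\theta\sum_{k\ne i,j}q_k\Big)\quad(j\ne i),\qquad \psi_i^i(q)=\tfrac12(\mathbf 1\cdot q)^2-\sum_{j\ne i}\psi^i_j(q).\tag{7}$$

The HS value has $(\alpha,\beta,\theta)=(1,0,\frac13)$.

*Proof.* Let $\psi=\psi^i(q)$ be the value of the game with $y=0$ and a single lever, owned by $i$. Null player and efficiency give $\psi(0)=0$. They also give the value $y_je_j$ to the leverless game with payoff $y_je_j$, where $e_j$ is the $j$th unit vector. Additivity then yields the stated sum.

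An orthogonal change of two levers with the same owner gives

$$\psi(q)+\psi(q')=\psi\Big(\frac{q+q'}{\sqrt2}\Big)+\psi\Big(\frac{q-q'}{\sqrt2}\Big).$$

Taking $q'=0$ shows that $\psi(q)=2\psi(q/\sqrt2)$. Hence $\psi(q+q')+\psi(q-q')=2\psi(q)+2\psi(q')$. A continuous solution of this parallelogram law is a quadratic form, by the polarization argument of Jordan and von Neumann [1935].

For $j\ne i$, the form $\psi_j$ vanishes when $q_j=0$, so it is $q_j$ times a linear form. Permuting players and using efficiency gives (7). Conversely, (7) satisfies the axioms, since a sum of one quadratic form over several levers is invariant under orthogonal mixing.

For HS, note that $c(k)=\int_0^1\tau^{k-1}(1-\tau)^{n-k}d\tau$. Thus $\mathrm{HS}_j$ is the expectation of $\delta_I$ over a random sign vector $s=s_I$. Here $s_j=1$, and the other signs are conditionally independent with a common mean that is uniform on $[-1,1]$. Odd products of those other signs have expectation zero, and $\mathbb E[s_is_k]=\frac13$ for distinct $i,k\ne j$. By (6), for $j\neq i$,

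$$\psi^i_j=\tfrac12\,\mathbb E\big[s_i(s\cdot q)^2\big]=q_j\Big(q_i+\tfrac13\sum_{k\ne i,j}q_k\Big).\qquad∎$$

The parameters $\alpha,\beta$ describe the rule on games with two non-null players, and the Coco value has $\alpha=1$, $\beta=0$. The parameter $\theta$ first matters with three players, and the static axioms leave it free.

**Theorem 3.5 (Solvability characterization).** Let $n\ge3$ and let $\varphi$ be standard.

1. If $3\theta=\alpha+2\beta$, then for every lever differential game and every $g$, equation (5) has a unique smooth solution for a short time.
2. Otherwise, there is a one-dimensional lever differential game, with arbitrarily small smooth terminal rewards, for which (5) has no smooth solution on any interval $[0,T]$, $T>0$.

In particular, HS is the only standard extension of the Coco value for which (5) is always locally solvable.

*Proof.* **(1)** By efficiency and Theorem 3.3, it suffices to show that $\Pi\,D\psi^i(q)\,\Pi$ is symmetric for all $q$. This matrix is affine in $(\alpha,\beta,\theta)$.

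At $(1,0,\frac13)$ it is symmetric by (4) and (6). At $(0,0,0)$ it vanishes. At $(1,1,1)$ we have $\psi^i(q)=(\mathbf 1\cdot q)\,q-\frac12(\mathbf 1\cdot q)^2e_i$, so it equals $(\mathbf 1\cdot q)\Pi$. These three points affinely span the plane $3\theta=\alpha+2\beta$.

**(2)** Give one lever to each of players $1,2,3$, indexed modulo $3$, and set

$$f=a_1+a_2+a_3,\qquad r_k=a_{k-1}-a_{k+1}-\tfrac12a_k^2.$$

Any other players have no levers and zero rewards. Equation (5) becomes $V_t=F(V_x)$, with

$$F(p)=\sum_{i=1}^3\psi^i(e_{i+1}-e_{i+2}+p).$$

This polynomial map preserves the plane $E_3$ of zero-sum vectors supported on $\{1,2,3\}$. For $p\in E_3$, the terms linear in $p$ contributed by lever $i$ are

$$\begin{aligned}
\text{to player }i+1:&\quad \alpha p_i+2\beta p_{i+1}+\theta(p_{i+2}-p_{i+1}),\\
\text{to player }i+2:&\quad -\alpha p_i-2\beta p_{i+2}+\theta(p_{i+2}-p_{i+1}),\\
\text{to player }i:&\quad (2\beta-2\theta)(p_{i+2}-p_{i+1}).
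\end{aligned}$$

Summing over the levers gives

$$[DF(0)p]_k=(\alpha+2\beta-3\theta)(p_{k+2}-p_{k+1}).$$

On $E_3$ this is a nonzero antisymmetric map, so both of its eigenvalues are nonreal.

Let $g=\chi(x)(e_1-e_2)$. We choose $\chi$ smooth, odd and periodic, vanishing to infinite order at $0$ but not identically in any neighborhood of $0$. It may be scaled to be as small as we like. Suppose that $V$ is a smooth solution on $[0,T]$.

The total $W=\mathbf 1\cdot V$ satisfies $W_t=(\frac32W_x)W_x$. For $j>3$, (7) shows that $\partial_tV_j$ is a smooth multiple of $\partial_xV_j$. These are transport equations with zero data, so $V$ takes values in $E_3$.

For $t<0$, put $V(t,x)=-V(-t,-x)$. Both halves solve $V_t=F(V_x)$ and equal $g$ at $t=0$. The equation determines all derivatives at $t=0$ from $g$, so the extension is smooth.

Near the origin, $DF(V_x)$ has no real eigenvalue on $E_3$, so the system is elliptic there. A smooth solution of an analytic nonlinear system is analytic at interior points where the linearization is elliptic [Morrey, 1958]. Hence $\chi$ is analytic at $0$, a contradiction. ∎

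*Remark 1.* The rule $(1,0,0)$ gives each bystander what she would get from a bilateral Coco settlement with the lever's owner. It satisfies every static axiom in Definition 3, yet falls under part 2.

## 4 Convergence on Fine Grids

The update (2) has no comparison principle, because the matrices $\bar s_I\bar s_I^\top$ have negative entries. They are positive semidefinite, however, and their $\mu$-weighted sum is the identity on $E$. This is enough for stability in $\ell^2$.

For a function $z$ on the grid, write $D_hz(x)=\big((z(x+hv)-z(x))/h\big)_{v\in D}$.

**Theorem 4.1 (Convergence).** Let $V$ be a grid-regular smooth solution of (3) on $[0,T]$. There is a constant $C$ such that, for all small $h$, all $jh\le T$ and all $x\in h\mathbb Z^d$,

$$|V_j^h(x)-V(jh,x)|+\big|D_hV_j^h(x)-(v\cdot\nabla V(jh,x))_v\big|\le Ch.$$

The horizon $T$ need not be small. All kernels with drift $f$ for which $V$ is grid-regular give the same limit.

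**Corollary 4.2 (Side payments).** In this setting, let $\mathbf a^*$ maximize the total payoff of the one-step game in (2). The side payment, which is $V^h_{j+1}(x)$ minus the payoff of $\mathbf a^*$ in that game, equals

$$h\,\big[\partial_tV-r(x,\mathbf a^*)-f(x,\mathbf a^*)\cdot\nabla V\big](jh,x)+O(h^2).$$

**Corollary 4.3 (Generic finite games).** Suppose that the action sets are finite and that $r,P$ are smooth in $x$. Fix $P$, $g$ and a point $x_0$. Unless the table $r(x_0,\cdot)$ lies in a certain Lebesgue-null set, the Coco-S values converge at rate $O(h)$ near $(0,x_0)$ to a smooth local solution of (3).

All three results are proved in Appendix B.

*Remark 2.* Every bounded drift has a kernel for which regularity implies grid-regularity. Take a positive integer $L\ge d\max_l\sup|f_l|$, and move $\pm L$ cells along axis $l$ with probability $\frac1{2d}\pm\frac{f_l}{2L}$. Then $K_I(x,\eta)$ is the mean of $\eta$ plus $H_I$ evaluated at the central differences of $\eta$. In particular, Theorem 4.1 covers every smooth solution of a lever differential game, after the actions are restricted to a sufficiently large cube.

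## 5 A Voting Game with Two Limits

Three players move a token on a line. In each period, each casts a vote in $\{-1,0,1\}$. There are no running rewards, and

$$g(x)=x^2\,(1,1,-2).$$

The recursion (2) needs no periodicity. Alternatively, $g$ can be made periodic away from $0$ without changing any value near $(t,x)=(0,0)$.

- **Version A.** The token moves by the median vote.
- **Version B.** The rule is the same, with one exception. If the median is $0$ and player 2 did not vote $0$, the token moves one cell left or right by a fair coin.

The drift is the median vote in both versions, at every action profile. They therefore discretize the same differential game.

**Theorem 5.1.** As $h\to0$, the Coco-S values converge locally uniformly to

$$V^A=\Big(|x|+\frac t3\Big)^2(1,1,-2),\qquad V^B=V^A+\frac{(t-|x|)_+^2}{21}\,(-1,1,0).$$

In both versions, the HS-S values converge to $\frac13\big[(|x|-t)_+^2+2(|x|+t)^2\big](1,1,-2)$.

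The proof is in Appendix C. At $x=0$, in units of $t^2/63$, the limits are:

| | Version A | Version B |
|---|---|---|
| HS-S | $(42,\,42,\,-84)$ | $(42,\,42,\,-84)$ |
| Coco-S | $(7,\,7,\,-14)$ | $(4,\,10,\,-14)$ |

Here $H_{\{k\}}(\xi)=-|\xi|$, so $g$ fails to be regular at the single point $x=0$. A kink forms there. In Version B, player 2 can threaten to push the token one cell off the kink. This threat is worth only $O(h)$, but Coco-S pays for it again in each of the $t/h$ periods.

## 6 Conclusion and Future Work

While its solution is smooth and grid-regular, Coco-S has a continuum limit determined by drifts and rewards alone. The limit exists because the HS value makes the coupled system symmetric modulo the total. On lever games, no other standard extension of Coco always has even a local solution. Without regularity, the limit can depend on details of the grid that the differential game does not record.

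Our existence theorem is local in time, and the voting example uses nonsmooth Hamiltonians. It remains open whether the limit can depend on the kernel after shocks form when all $K_I$ are smooth. We also do not know which rules on arbitrary finite games give hyperbolic equations.

## Appendix A: Well-Posedness of the Coco-S Equation

We use the following classical theorem [Friedrichs, 1954; Kato, 1975; Taylor, 2011, Ch. 16]. Consider

$$\partial_ty=\sum_lA_l(t,x,y)\,\partial_ly+b(t,x,y)$$

on the torus, with smooth coefficients, symmetric $A_l$, and smooth initial data. It has a unique smooth solution for a short time. If the system is linear, this holds on the whole time interval on which the coefficients are given.

**Lemma A.1 (Linear systems).** Let $B_l(t,x)$, $b_l(t,x)$ and $c(t,x)$ be smooth and periodic in $x$ on $[0,T]\times\mathbb R^d$. Suppose that $\mathbf 1^\top B_l=b_l\mathbf 1^\top$ and that $\Pi B_l\Pi$ is symmetric. Then

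$$\partial_ty=\sum_lB_l\,\partial_ly+c$$

has a unique smooth periodic solution for each smooth periodic initial value. If $c=0$, then $\|y(t)\|_{L^2}\le C\|y(0)\|_{H^1}$, where $C$ depends only on $T$ and on bounds for $B_l$ and $\nabla B_l$.

*Proof.* For $w=\mathbf 1\cdot y$ and $u=\Pi y$, the system reads

$$\partial_tw=\sum_lb_l\,\partial_lw+\mathbf 1\cdot c,\qquad 
\partial_tu=\sum_l\Pi B_l\Pi\,\partial_lu+\frac1n\sum_l\Pi B_l\mathbf 1\,\partial_lw+\Pi c.$$

Both are linear symmetric systems, and we solve them in this order. If $c=0$, integration by parts gives

$$\tfrac{d}{dt}\|w\|_{H^1}^2\le C\|w\|_{H^1}^2,\qquad \tfrac d{dt}\|u\|_{L^2}^2\le C\big(\|u\|_{L^2}^2+\|w\|_{H^1}^2\big).$$

Gronwall's inequality finishes the proof. ∎

**Lemma A.2 (Fully nonlinear systems).** Let $y_0$ be smooth with periodic gradient. Let $\Phi(t,x,p)$ be periodic in $x$ and smooth for small $t\ge0$ and $p$ near $\nabla y_0(x)$. Suppose that the matrices $A_l=\partial\Phi/\partial p_l$ are symmetric. Then $\partial_ty=\Phi(t,x,\nabla y)$, $y(0)=y_0$, has a smooth solution for a short time.

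*Proof.* First solve the symmetric quasilinear system

$$\partial_tp_k=\sum_lA_l(t,x,p)\,\partial_lp_k+\Phi_{x_k}(t,x,p),\qquad p_k(0)=\partial_ky_0.$$

We may multiply the coefficients by a scalar cutoff to define them everywhere. This preserves symmetry and has no effect for a short time.

With $p$ now fixed, solve the linear symmetric system

$$\partial_ty=\Phi(t,x,p)+\sum_lA_l(t,x,p)\,(\partial_ly-p_l),\qquad y(0)=y_0,$$

for the periodic unknown $y-y_0$. Differentiating in $x_k$ shows that $z_k=\partial_ky-p_k$ satisfies

$$\partial_tz_k=\sum_lA_l\,\partial_lz_k+\sum_l\partial_k[A_l(t,x,p)]\,z_l,\qquad z_k(0)=0.$$

By linear uniqueness, $z=0$. Hence $p=\nabla y$, and $y$ solves the equation. ∎

*Proof of Theorem 3.3.* We use only the structure in Definition 2.

**Existence.** Apply Lemma A.2 to the scalar equation $\partial_tW=H(x,\nabla W)$ with $W(0)=\mathbf 1\cdot g$. Apply it again to the $E$-valued equation

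$$\partial_tU=\Pi F\big(x,\nabla(U+W\mathbf 1/n)\big),\qquad U(0)=\Pi g.$$

Then $V=U+W\mathbf 1/n$ solves (3). By compactness of the torus, it remains regular for a short time.

**Uniqueness and stability.** Suppose that a smooth solution $\tilde V$ agrees with the regular solution $V$ up to time $t_0<T$. For slightly later times, the segment between their gradients lies where $F$ is smooth. Their difference then solves the system of Lemma A.1, with $c=0$ and

$$B_l=\int_0^1F_{p_l}\big(x,\nabla V+\tau\nabla(\tilde V-V)\big)\,d\tau.$$

So they agree beyond $t_0$, and by continuity on all of $[0,T]$. If $F$ is smooth everywhere, this linear equation holds for any two solutions, and the estimate in Lemma A.1 gives part 3. ∎

## Appendix B: Convergence of the Coco-S Recursion

*Proof of Theorem 4.1.* Let $\mathcal T$ denote the operator in (2), and put $T_Iz=z+hK_I(x,D_hz)$. By Lemma 3.1,

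$$\mathcal TZ=\tfrac1nT_N(\mathbf 1\cdot Z)\,\mathbf 1+\sum_I\mu_I\,T_I(s_I\cdot Z)\,\bar s_I=Z+h\,\mathcal F(x,D_hZ),\tag{8}$$

where $\mathcal F(x,\zeta)=\mathrm{HS}\big(r+\sum_vP(x,\cdot,v)\zeta_v\big)$. The map $\mathcal F$ is smooth near the arguments generated by $V$, and $\mathcal F(x,(v\cdot p)_v)=F(x,p)$. Constants below do not depend on $h$ or $j$.

**Step 1: A high-order approximate solution.** Fix an integer $M>d/2+2$. We seek

$$Z=V+\sum_{k=1}^Mh^kV^{(k)},$$

with each $V^{(k)}$ smooth, periodic and zero at $t=0$. Extend all functions smoothly past $T$, and define for $t\in[0,T]$

$$R(h,t,x)=\frac{Z(t+h,x)-Z(t,x)}h-\mathcal F\big(x,D_hZ(t,\cdot)(x)\big).$$

Difference quotients are averages of derivatives, so $R$ is smooth up to $h=0$. It vanishes there by (3). For $1\le k\le M$, its Taylor coefficient of order $h^k$ is

$$\partial_tV^{(k)}-\sum_lF_{p_l}(x,\nabla V)\,\partial_lV^{(k)}-c_k,$$

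where $c_k$ is smooth, periodic and determined by $V,V^{(1)},\dots,V^{(k-1)}$. Lemma A.1 lets us make these coefficients vanish successively on all of $[0,T]$. Then $R=O(h^{M+1})$. With $Z_j=Z(jh,\cdot)$, this says

$$Z_{j+1}=\mathcal TZ_j+O(h^{M+2}),\qquad Z_0=g.\tag{9}$$

**Step 2: One coalition.** The error $Y_j=V_j^h-Z_j$ is periodic. Use the norm $\|y\|^2=h^d\sum_x|y(x)|^2$, summed over one period.

Assume that $\|Y_j\|_\infty\le h^2$. The segment from $D_h(s_I\cdot Z_j)(x)$ to $D_h(s_I\cdot V_j^h)(x)$ then lies within $Ch$ of

$$\eta^0(x)=\big(v\cdot\nabla(s_I\cdot V)(jh,x)\big)_v.$$

For small $h$, $K_I$ is smooth there. Let $\pi(x)$ be the average of $\nabla_\eta K_I$ along this segment. Since $K_I$ is monotone in $\eta$ and commutes with adding constants, $\pi(x)$ is a probability vector. Therefore

$$T_I(s_I\cdot V_j^h)-T_I(s_I\cdot Z_j)=Q_I(s_I\cdot Y_j),\qquad (Q_Iy)(x)=\sum_v\pi_v(x)\,y(x+hv).$$

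Moreover, $\pi(x)$ is within $Ch$ of $\nabla_\eta K_I(x,\eta^0(x))$, a probability vector that is uniformly Lipschitz in $x$. Hence $\sum_v\pi_v(x-hv)\le1+Ch$. Jensen's inequality gives

$$\|Q_Iy\|^2\le h^d\sum_xy(x)^2\sum_v\pi_v(x-hv)\le(1+Ch)\|y\|^2.\tag{10}$$

**Step 3: Recombining the coalitions.** For $z=\sum_I\mu_Iy_I\bar s_I$, Cauchy–Schwarz and (4) give

$$|z|^2=\sum_I\mu_Iy_I(\bar s_I\cdot z)\le\Big(\sum_I\mu_Iy_I^2\Big)^{1/2}|z|.$$

Combining this with (10) and (4), every $E$-valued grid function $u$ satisfies

$$\Big\|\sum_I\mu_I\,Q_I(\bar s_I\cdot u)\,\bar s_I\Big\|^2\le\sum_I\mu_I\|Q_I(\bar s_I\cdot u)\|^2\le(1+Ch)\|u\|^2.\tag{11}$$

Put $w_j=\mathbf 1\cdot Y_j$ and $u_j=\Pi Y_j$, so that $s_I\cdot Y_j=\bar s_I\cdot u_j+\frac{2|I|-n}nw_j$. Equations (8)–(11) yield

$$\begin{aligned}
\|w_{j+1}\|&\le(1+Ch)\|w_j\|+Ch^{M+2},\\
\|u_{j+1}\|&\le(1+Ch)\|u_j\|+C\|w_j\|+Ch^{M+2}.
\end{aligned}$$

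**Step 4: Closing the induction.** We have $Y_0=0$. Suppose that the assumption of Step 2 holds at all steps up to $j$, where $(j+1)h\le T$. Iterating the first inequality bounds $\|w_0\|,\dots,\|w_{j+1}\|$ by $Ch^{M+1}$. Iterating the second gives $\|u_{j+1}\|\le Ch^M$. For small $h$, it follows that

$$\|Y_{j+1}\|_\infty\le h^{-d/2}\|Y_{j+1}\|\le Ch^{M-d/2}\le h^2.$$

Thus $\|Y_j\|_\infty\le h^2$ whenever $jh\le T$. Since $Z-V=O(h)$ in $C^1$, the theorem follows. ∎

*Proof of Corollary 4.2.* Put $\zeta=D_hV^h_j(x)$. By (8), the side payment is

$$h\Big[\mathcal F(x,\zeta)-r(x,\mathbf a^*)-\sum_vP(x,\mathbf a^*,v)\,\zeta_v\Big].$$

The bracket is Lipschitz in $\zeta$, so Theorem 4.1 and (3) give the claim. ∎

*Proof of Corollary 4.3.* The value of a matrix game is a semialgebraic function of its entries, so it is smooth outside a closed null set. The matrix defining $K_I$ at $x_0$ and $\eta=(v\cdot\nabla(s_I\cdot g)(x_0))_v$ is a surjective affine function of the table $r(x_0,\cdot)$. Outside a null set of tables, therefore, every $K_I$ is smooth near this argument.

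Let $\chi_\rho(x)=\chi((x-x_0)/\rho)$, where $\chi$ is a smooth compactly supported function equal to $1$ near $0$. Let $\ell$ be the affine function tangent to $g$ at $x_0$. Modify the game as follows:

- Evaluate $r$ and $P$ at $x_0+\chi_\rho(x)(x-x_0)$, extended periodically from the unit cell centered at $x_0$.
- Replace $g$ by $\ell$ plus the periodic extension of $\chi_\rho(g-\ell)$.

The new terminal gradient is $\nabla g(x_0)+O(\rho)$ everywhere, so the new terminal reward is grid-regular for small $\rho$. Theorems 3.3 and 4.1 then apply for a short time. Finally, $V_j^h(x)$ uses only data within distance $jh\max_{v\in D}|v|$ of $x$. The two games therefore have the same values near $(0,x_0)$. ∎

## Appendix C: Computation of the Voting Game

*Proof of Theorem 5.1.*

**Step 1: The operator.** All one-step games have total payoff zero. For such three-player games, (4) reduces to $\mathrm{HS}(u)=\Pi m$, where $m_k=\operatorname{maxmin}_{\{k\}}(u_k)$.

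Index positions by $i=x/h$. Two players who vote alike determine the median, so

$$m_k(i)=\min\{V_k(i-1),V_k(i),V_k(i+1)\}.$$

The only exception is player 2 in Version B. She can prevent the token from staying, while her opponents can force either direction. There, $m_2(i)=\min\{V_2(i-1),V_2(i+1)\}$.

HS-S iterates these minimum operators separately and applies $\Pi$ at the end. In both versions, the iterates converge to $(|x|-t)_+^2$ for players 1 and 2, and to $-2(|x|+t)^2$ for player 3. This gives the stated HS-S limit.

**Step 2: An invariant for Coco-S.** The values are even in $i$, so consider $i\ge0$. Put $S=V_1+V_2=-V_3$ and $\Delta=V_1-V_2$. Define the increments

$$y_i=V_1(i+1)-V_1(i),\qquad z_i=V_2(i+1)-V_2(i),\qquad\sigma_i=y_i+z_i.$$

We claim that at every step

$$y_i,z_i\ge0,\qquad \sigma_i\text{ is nondecreasing in }i,\qquad z_0\le y_0.\tag{12}$$

This holds for $g$. Assume it at the current step, and let $\omega=0$ in Version A and $\omega=z_0$ in Version B. Then

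$$m(i)=\big(V_1(i-1),V_2(i-1),V_3(i+1)\big)\quad(i\ge1),\qquad m(0)=\big(V_1(0),V_2(0)+\omega,V_3(1)\big).$$

To treat both cases together, use the auxiliary values $V_1(-1):=V_1(0)$ and $V_2(-1):=V_2(0)+\omega$ in place of the actual ones. Thus $y_{-1}=0$ and $z_{-1}=\sigma_{-1}=-\omega$. With primes denoting the next step,

$$V_k'(i)=V_k(i-1)+\tfrac13\big(S(i+1)-S(i-1)\big)\qquad(k=1,2;\ i\ge0).$$

In particular,

$$S'(i)=\tfrac13S(i-1)+\tfrac23S(i+1),\qquad\Delta'(i)=\Delta(i-1).\tag{13}$$

The sequence $\sigma_i'=\frac13\sigma_{i-1}+\frac23\sigma_{i+1}$ is nondecreasing. For $i\ge1$, we have $y_i'=y_{i-1}+\frac13(\sigma_{i+1}-\sigma_{i-1})\ge0$, and likewise $z_i'\ge0$. At the origin,

$$y_0'=\tfrac13(\sigma_1+\omega),\qquad z_0'=\tfrac13(\sigma_1-2\omega).\tag{14}$$

Since $\sigma_1\ge\sigma_0\ge2z_0\ge2\omega$, we get $0\le z_0'\le y_0'$. This proves (12).

**Step 3: The sum.** At the origin, (13) reads

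$$S'(0)=S(0)+\tfrac23\sigma_0+\tfrac13\omega.\tag{15}$$

This is a convex combination of $S(0)$ and $S(1)$, with weight at least $\frac23$ on $S(1)$. Hence $S_j(i)=2h^2\,\mathbb E[X_j^2]$ for a time-inhomogeneous walk $X$ on the nonnegative integers, started at $i$. From positive sites it moves up with probability $\frac23$ and otherwise down. From $0$ it moves up with probability at least $\frac23$ and otherwise stays.

Let $\tilde X$ be the unrestricted $\pm1$ walk from $i$ with up-probability $\frac23$. Couple the walks so that their steps agree when $X>0$, and so that $X$ moves up whenever $\tilde X$ does. Then $X-\tilde X$ is nondecreasing. It grows, by at most $2$, only when $X=0$, which forces $\tilde X\le0$. Thus

$$0\le X_j-\tilde X_j\le2\,\#\{k\ge0:\tilde X_k\le0\}.$$

Hoeffding's inequality gives $\Pr(\tilde X_k\le0)\le e^{-k/18}$. The right-hand side is therefore bounded in $L^2$, uniformly in $i$. Consequently $hX_j\to|x|+t/3$ in $L^2$, and

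$$S\to2\,(|x|+t/3)^2$$

locally uniformly in both versions.

**Step 4: The difference.** In Version A, $\Delta\equiv0$. In Version B, write $\omega_j$ for $\omega$ at step $j$, and set $\omega_{-1}=0$. By (13), $\Delta_{j+1}(0)=\Delta_j(0)-\omega_j$.

By (14), $y_0-z_0=\omega_{j-1}$ at step $j$, so $\sigma_0=2\omega_j+\omega_{j-1}$. Equation (15) becomes

$$S_{j+1}(0)-S_j(0)=\tfrac53\omega_j+\tfrac23\omega_{j-1}.$$

Summing both recurrences gives

$$\Delta_j(0)=-\tfrac37S_j(0)-\tfrac27\omega_{j-1}.$$

Here $0\le\omega_{j-1}\le\frac35\big(S_j(0)-S_{j-1}(0)\big)$, which tends to $0$ uniformly on bounded time intervals by Step 3. Hence $\Delta_j(0)\to-\frac2{21}t^2$.

Finally, (13) gives $\Delta_j(i)=\Delta_{j-i}(0)$ for $0\le i\le j$, and $\Delta_j(i)=0$ for $i>j$. Therefore $\Delta\to-\frac2{21}(t-|x|)_+^2$. Substituting into $V=\big(\frac{S+\Delta}2,\frac{S-\Delta}2,-S\big)$ completes the proof. ∎
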